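# On the Statistical Price of Feature Selection under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with a dictionary of $D$ features, an unknown subset of which is linearly Bellman complete. Suppose the subset consists of one known feature and at most $s\ge2$ unknown ones. For fixed $s$, we show that the minimax sample complexity of reward-aware learning is $\tilde\Theta(D^s/\varepsilon^2)$, up to polynomial factors in the horizon. Exhaustive search over subsets is therefore statistically optimal. The lower bound holds with a generative model, a polylogarithmic horizon, and a number of actions independent of $D$. In the same regime, low-rank MDPs need only $\mathrm{polylog}(D)/\varepsilon^2$ samples. For reward-free exploration we prove a dichotomy: nested candidate subsets can be handled with polynomially many episodes, while two non-nested candidates can force exponentially many.

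## 1 Introduction

When the right features for a problem are unknown, a common remedy is to collect many plausible ones and let the learner select among them. In regression and in low-rank MDPs, the extra features do not invalidate the model. Linear Bellman completeness (Zanette et al., 2020a,b) behaves differently, because adding a feature enlarges the set of functions whose backups must be linear.

Chen et al. (2022) showed that reward-free exploration is tractable under linear completeness with known features, and in low-rank MDPs with unknown features. They also showed that linear completeness with unknown features is intractable. Their hard instance has one indicator feature for each edge of an exponentially large tree, so its lower bound is only *linear* in the number of features. It also applies equally to reward-aware and reward-free learning.

We ask what happens when the candidate representations are subsets of one dictionary of moderate size. Such candidates overlap heavily, so an experiment that refutes one might be expected to refute many. Does the learner pay for the features or for the subsets, and does the answer depend on knowing the reward? Table 1 summarizes our answers.

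| | Setting | Sample complexity | Reference |
|---|---|---|---|
| 1 | Linear completeness, $d$ known features, reward-free | $\mathrm{poly}(d)$ | Chen et al. (2022) |
| 2 | Low-rank MDP, $s$ of $D$ features, reward-free | $\mathrm{poly}(s,K,\log D)$ | Chen et al. (2022) |
| 3 | Linear completeness, one of $D$ features | $\Omega(D)$ | Chen et al. (2022) |
| 4 | Linear completeness, $s$ of $D$ features, reward-aware | $\tilde\Theta(D^s)$ | **Theorems 1 and 3** |
| 5 | Linear completeness, nested candidates, reward-free | $\mathrm{poly}(D)$ | **Theorem 2** |
| 6 | Linear completeness, two non-nested candidates, reward-free | $\Omega(2^H)$ | **Theorem 4** |

*Table 1: $K$ is the number of actions and $H$ is the horizon. Polynomial factors in $H$ and $1/\varepsilon$ are omitted. In Row 4, $s\ge2$ is fixed and one further feature is known to be relevant.*

**Main result: the exact exponent.** The learner pays for every subset (Row 4). To prove this, we construct about $(D/s)^s$ MDPs such that each query is informative about essentially only one of them. Two of these MDPs may agree on all but one of their relevant features.

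**Algorithmic contribution.** We add a deletion step to OLIVE (Jiang et al., 2017). Each large Bellman error either exposes a new direction in the dictionary or refutes one candidate at one level. A refutation costs a number of episodes that is only polylogarithmic in $D$, which gives the matching upper bound.

**Implications for reward-free exploration.** Without the reward, tractability depends on whether the candidates are ordered by inclusion (Rows 5 and 6). In particular, the reward-free hardness found by Chen et al. (2022) persists with just two candidate feature maps.

**Related work.** Sparse linear MDPs are learnable with $\mathrm{poly}(s,K,H,1/\varepsilon,\log D)$ samples, even computationally efficiently (Golowich et al., 2023). With many actions, they can require $\Omega(D)$ samples (Hao et al., 2021). For $k$-sparse, approximately linear $Q^*$, Du et al. (2024) eliminate parameters level by level from a net of size about $(D/\varepsilon)^k$. Our deletion step is similar in spirit, but completeness lets it discard an entire support at once. We know of no earlier lower bound that is superlinear in $D$ for fixed sparsity and exact realizability.

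Our main construction builds on the lower bounds for linear $Q^*$. Geometric damping of information is due to Weisz et al. (2021); see also Wang et al. (2021). Rounds with forced revisions of a guess are due to Weisz et al. (2022). Those constructions represent optimal value functions, whereas ours must be closed under the backups of a whole coordinate subspace.

Nested model selection has been studied in reward-aware online RL (Lee et al., 2021) and in offline RL (Lee et al., 2022). The latter work also gives an impossibility result without nesting. Wang et al. (2020) prove reward-free hardness under linear $Q^*$ using a hidden path in a tree, a device we use as well.

## 2 Preliminaries

**Markov decision processes.** We consider episodic MDPs with levels $h\in[H]=\{0,\dots,H-1\}$, disjoint state spaces $\mathcal X_h$, a fixed initial state $x_0$, and $K$ actions. We write $v^\pi_R$ for the return of policy $\pi$ under reward $R$, and $v_R^*$ for the optimal return. A policy is $\varepsilon$-optimal if $v^\pi_R\ge v_R^*-\varepsilon$. Policies may be randomized and history dependent.

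**Feature selection.** The agent knows a dictionary $\psi_h=(\psi_{h,0},\dots,\psi_{h,D})$ of state-action features at each level. It also knows a family $\mathcal S$ of $N$ candidate subsets of $\{0,\dots,D\}$, each of size at most $d$. The restriction of $\psi_h(x,a)$ to any candidate has Euclidean norm at most one. Features belonging to no candidate are set to zero.

Let $\mathbb R^S$ denote the vectors supported on $S$, and define
$$V_{h,\theta}(x)=\max_a\langle\psi_h(x,a),\theta\rangle,\qquad V_{H,\theta}=0.$$

**Assumption 1 (Some candidate is linearly complete).** There are unknown sets $S_0^*,\dots,S_{H-1}^*\in\mathcal S$ with the following property. For every $h\le H-2$ and $\theta\in\mathbb R^{S^*_{h+1}}$, there is $w_h(\theta)\in\mathbb R^{S_h^*}$ such that $\|w_h(\theta)\|_2\le\|\theta\|_2$ and
$$\mathbb E[V_{h+1,\theta}(x_{h+1})\mid x_h=x,a_h=a]=\langle\psi_h(x,a),w_h(\theta)\rangle\quad\text{for all }x,a.$$

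We set $w_{H-1}=0$. This is the unknown-feature assumption of Chen et al. (2022, Section 4), for the product class generated by $\mathcal S$. As there, the correct candidate may vary with the level.

A *linear reward* has the form $R_h=\langle\psi_h,\eta_h\rangle\in[0,1]$, with $\eta_h\in\mathbb R^{S_h^*}$ and $\|\eta_h\|_2\le\sqrt d$. A reward-aware agent observes rewards while it explores. A reward-free agent receives $\eta$ only after it stops collecting data.

## 3 SubsetOlive algorithm and results

Let $B=2H\sqrt d$, and let $\Theta$ be the set of vectors of norm at most $B$ that are supported on some candidate. For a policy $\pi$, define
$$z_h^\pi=\mathbb E_\pi[\psi_h(x_h,a_h)],\qquad \Psi_h^\pi(\theta)=\mathbb E_\pi[V_{h+1,\theta}(x_{h+1})].$$
The average Bellman error of a sequence $\boldsymbol\theta=(\theta_h)_{h\in[H]}$, with $\theta_H=0$, is
$$\mathcal E_h^\pi(\boldsymbol\theta)=\langle z_h^\pi,\theta_h-\eta_h\rangle-\Psi_h^\pi(\theta_{h+1}).$$

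The algorithm takes a threshold $\alpha\in(0,1)$ and a failure probability $\delta$. For large absolute constants $c_1,c_2$, set
$$J=\lceil c_1D\log(DB/\alpha)\rceil,\qquad \tau=\frac{\alpha}{24\sqrt J}.$$
An *experiment of accuracy $\tau'$* runs a policy for
$$\big\lceil c_2B^2\big(d\log(B/\tau')+\log(HNJ/\delta)\big)/\tau'^2\big\rceil$$
episodes and forms the empirical averages $\hat z_h,\hat\Psi_h,\hat{\mathcal E}_h$. A *record* is the level-$h$ part of an experiment.

**Algorithm 1 (SubsetOlive).**

*Online phase.* Start with $\mathcal S_h=\mathcal S$ for every $h$ and with no records. Repeat:

1. Choose $S_h\in\mathcal S_h$ and $\theta_h\in\Theta\cap\mathbb R^{S_h}$ for all $h$. Maximize $V_{0,\theta_0}(x_0)$ subject to $|\hat{\mathcal E}_h(\boldsymbol\theta)|\le4\tau$ on every stored record.
2. Run an experiment of accuracy $\alpha/24$ with the greedy policy $\pi$ of $\boldsymbol\theta$. If $\hat{\mathcal E}_h(\boldsymbol\theta)\le\alpha$ for all $h$, stop and return $\pi$. Otherwise pick a level $h$ where this fails.
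3. Look for $u\in\Theta+\Theta+\Theta$ such that $|\langle\hat z_h,u\rangle|\le6\tau$ on all stored level-$h$ records, while $\langle\hat z_h,u\rangle>\alpha/2$ in the new experiment.
4. If such a $u$ exists, run an experiment of accuracy $\tau$ with $\pi$ and store its level-$h$ record. Otherwise delete $S_{h+1}$ from $\mathcal S_{h+1}$.

*Offline phase (reward-free version, nested $\mathcal S$).* Given $\eta$, set $\theta_H=0$. For $h=H-1,\dots,0$, find the smallest $S\in\mathcal S$ admitting $w\in\mathbb R^S$ with $\|w\|_2\le\|\theta_{h+1}\|_2$ and
$$|\langle\hat z_h,w\rangle-\hat\Psi_h(\theta_{h+1})|\le2\tau\quad\text{on all stored level-}h\text{ records}.$$
Set $\theta_h=\eta_h+w$. Finally, return the greedy policy of $\boldsymbol\theta$.

Our guarantees concern sample complexity only. The algorithm is not computationally efficient.

### 3.1 Main results for SubsetOlive

**Theorem 1 (Reward-aware learning).** Let $\varepsilon,\delta\in(0,1)$, suppose Assumption 1 holds, and fix a linear reward. With probability at least $1-\delta$, the online phase with $\alpha=\varepsilon/(2H)$ returns an $\varepsilon$-optimal policy after
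$$\tilde O\big((N+D^2)\,d^2H^5\log(1/\delta)/\varepsilon^2\big)$$
episodes.

Although there are $N^H$ candidate feature maps, the bound is linear in $N$. The term $D^2$ enters additively, which is needed to match Theorem 3.

**Theorem 2 (Reward-free learning with nested candidates).** Let $\varepsilon,\delta\in(0,1)$. Suppose Assumption 1 holds and $\mathcal S$ is totally ordered by inclusion. Run the online phase with zero reward and $\alpha=\varepsilon/(4H^2)$. With probability at least $1-\delta$, it uses
$$\tilde O\big(D^2d^2H^7\log(1/\delta)/\varepsilon^2\big)$$
episodes, and the offline phase returns an $\varepsilon$-optimal policy simultaneously for all linear rewards.

### 3.2 Intuition and proof sketch

If $S_{h+1}$ is correct, the Bellman residual at level $h$ is a sparse linear function. That function passes the test in Step 3, so the correct candidate is never deleted. Sparsity also makes this test cheap. Expensive experiments are run only for new directions, and there are $\tilde O(D)$ of these per level.

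For Theorem 2 we use the zero-reward argument of Chen et al. (2022), which turns a Bellman residual into a function that optimism would have explored. It applies when the residual lies in the complete subspace. Choosing the smallest consistent member of a nested family ensures this. The proofs are in Appendix A.

## 4 Hardness results

### 4.1 Exhaustive search is optimal

Let $\mathcal S_{D,s}$ consist of all sets containing the index $0$ and at most $s$ other indices, so $d=s+1$.

**Theorem 3.** Let $s\ge2$ and $D\ge4s$. There is a horizon $H=O((s\log D)^4)$ for which the following holds whenever $0<\varepsilon\le1/(140sH^{3/2})$. There are a dictionary, a known linear reward, and a family of finite MDPs with $K\le s(4^{s+1}+1)$ actions, all satisfying Assumption 1 with $\mathcal S_{D,s}$. Any algorithm that returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every member needs at least
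$$\frac{\max\{2,\ D/(4s)\}^{s}}{14000\,s^2H^3\varepsilon^2}$$
queries to a generative model in the worst case.

An episode can be simulated with $H$ queries. Moreover, both $|\mathcal S_{D,s}|$ and $D^2$ are at most $(eD/s)^s$. Theorems 1 and 3 therefore match up to $(4e)^s\,\mathrm{poly}(s,H)$ and logarithmic factors.

**Corollary 1.** Fix $s\ge2$, and take $H$ and $\varepsilon$ as in Theorem 3. The minimax number of episodes for reward-aware learning with $\mathcal S_{D,s}$ is $\tilde\Theta(D^s/\varepsilon^2)$.

Theorem 3 also covers growing sparsity. For $s=\lceil\log_2D\rceil$, it gives $D^{\Omega(\log D)}$ samples with polynomially many actions. For $D=4s$, it gives $2^{\Omega(D)}$ samples.

**Proof idea.** The MDP hides a string of $s$ blocks, each with about $\log_2(D/s)$ bits. The agent repeatedly guesses the string and pays for its mistakes. Each relevant feature records the penalty for one block. We want these penalties to decay, so that the final reward reveals almost nothing. But if they decay carelessly, the agent benefits from postponing corrections and the value function stops being linear.

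We lower the price of one bit at a time, temporarily copying that bit into every block. This only doubles the dictionary. It also makes correcting the bit together with anything else cheaper than correcting them separately. If the price falls by no more than this saving, postponement never helps.

To obtain completeness, we let the agent choose which feature records the known part of its cost. Every backup then becomes an affine function of the total cost. The proof is in Appendix B.

### 4.2 Reward-free exploration with non-nested candidates

**Theorem 4.** Suppose $\mathcal S$ contains sets $S,S'$ that share at least two indices, with neither contained in the other. For every $H\ge3$ and $\varepsilon<1/\sqrt{8H}$, there are a dictionary and a family of deterministic two-action MDPs satisfying Assumption 1 on which reward-free learning of linear rewards, with success probability $2/3$, requires at least $2^{H-2}/3$ episodes.

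The proof is in Appendix C. Together with Theorem 2, it gives the following.

**Corollary 2.** Suppose all members of $\mathcal S$ share two indices. Then reward-free exploration is possible with $\mathrm{poly}(D,H,1/\varepsilon)$ episodes for every dictionary if and only if $\mathcal S$ is totally ordered by inclusion.

## 5 Conclusion and discussion

Under linear completeness, overlap between candidate feature sets does not reduce the worst-case exponent of feature selection. For reward-free exploration, even a short candidate list can be intractable unless it is nested.

We have not optimized the powers of $H$ or the factor $2^{O(s)}$ between our bounds. The number of actions in Theorem 3 is independent of $D$ but exponential in $s$, which leaves the following question:

**Does feature selection still require $D^{\Omega(s)}$ samples when there are only two actions?**

## Appendix A. SubsetOlive results

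### A.1 Properties of the online phase

**Concentration.** On each set $\Theta\cap\mathbb R^S$ with $S\in\mathcal S$, the functions $\langle\psi_h,\theta\rangle$ and $V_{h,\theta}$ are bounded by $B$ and are $1$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a $\tau'/4$-net of each such set, conditionally on the past, and take a union bound. With probability at least $1-\delta$, each of the first $2H(N+J)$ experiments satisfies
$$|\langle\hat z_h-z_h^\pi,\theta\rangle|\le\tau',\qquad|\hat\Psi_h(\theta)-\Psi_h^\pi(\theta)|\le\tau'\qquad(h\in[H],\ \theta\in\Theta),\tag{1}$$
where $\tau'$ is its accuracy. We work on this event. Empirical Bellman errors are then accurate to $3\tau'$. By Assumption 1, we also have
$$|\hat\Psi_h(\theta)-\langle\hat z_h,w_h(\theta)\rangle|\le2\tau'\qquad(\theta\in\Theta\cap\mathbb R^{S^*_{h+1}}).\tag{2}$$
At $h=H-1$, both terms in (2) vanish.

**Claim 1.** No deletion is triggered when $h=H-1$ or $S_{h+1}=S^*_{h+1}$.

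*Proof.* In either case, take $u=\theta_h-\eta_h-w_h(\theta_{h+1})\in\Theta+\Theta+\Theta$. By (2), $\langle\hat z_h,u\rangle$ is within $2\tau'$ of $\hat{\mathcal E}_h(\boldsymbol\theta)$. Its absolute value is therefore at most $6\tau$ on stored records. In the new experiment it exceeds $\alpha-\alpha/12$. Hence $u$ passes Step 3. ∎

The optimal parameters $\theta_h^*=\eta_h+w_h(\theta^*_{h+1})$ have norm at most $H\sqrt d$ and zero Bellman error. By Claim 1, they remain feasible in Step 1 throughout.

**Claim 2.** Fewer than $J$ records are stored at each level.

*Proof.* Suppose a record $\hat z$ is added to a level holding $j<J$ records $\hat z^1,\dots,\hat z^j$. Let $u$ be the vector found in Step 3, and put
$$\Lambda=(\tau/B)^2I+\sum_{i\le j}\hat z^i(\hat z^i)^\top.$$
Since $\|u\|_2\le3B$, we have
$$\|u\|_\Lambda^2\le9\tau^2+36j\tau^2\le36J\tau^2=\alpha^2/16.$$
Applying (1) to both experiments of this iteration gives
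$$\langle\hat z,u\rangle>\alpha/2-\alpha/8-3\tau\ge\alpha/4.$$
Thus $\|\hat z\|_{\Lambda^{-1}}>1$, and adding the record at least doubles $\det\Lambda$. Every record has squared norm at most $D+1$. By the trace bound on the determinant, storing $J$ records would imply
$$2^J\le(1+576J^2B^2/\alpha^2)^{D+1}.$$
This is false when $c_1$ is large enough. ∎

Each nonterminal iteration stores a record or deletes a candidate. So there are at most $H(N+J)$ experiments of accuracy $\alpha/24$ and at most $HJ$ of accuracy $\tau$. The total number of episodes is
$$\tilde O\big((N+D^2)d^2H^3\log(1/\delta)/\alpha^2\big).\tag{3}$$

**Claim 3.** Let $\pi$ be the final policy of the online phase. Suppose $\tilde\theta_h\in\Theta\cap\mathbb R^{S_h^*}$ for all $h$, and the sequence satisfies the stored constraints. Then $V_{0,\tilde\theta_0}(x_0)\le v_R^\pi+2H\alpha$.

*Proof.* For every sequence $\boldsymbol\theta$ and policy $\pi'$, telescoping gives
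$$V_{0,\theta_0}(x_0)-v_R^{\pi'}\ge\sum_h\mathcal E_h^{\pi'}(\boldsymbol\theta),\tag{4}$$
with equality when $\pi'$ is greedy for $\boldsymbol\theta$. For the final sequence and its greedy policy, every summand is at most $\alpha+\alpha/8$. By Claim 1, $\tilde{\boldsymbol\theta}$ was feasible in the final maximization. ∎

### A.2 Proof of Theorem 1

Apply Claim 3 to $\boldsymbol\theta^*$, and substitute $\alpha=\varepsilon/(2H)$ into (3). ∎

### A.3 Proof of Theorem 2

A chain has $N\le D+2$ members, so (3) gives the sample bound.

Fix any linear reward. We show by backward induction that the offline parameters satisfy $\theta_h\in\mathbb R^{S_h^*}$ and $\|\theta_h\|_2\le(H-h)\sqrt d$. By (2), $w_h(\theta_{h+1})$ is a valid choice at level $h$. Since the candidates are nested, the smallest valid candidate is contained in $S_h^*$. The norm bound follows from $\|w\|_2\le\|\theta_{h+1}\|_2$.

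Consequently, the residual $u_h=\theta_h-\eta_h-w_h(\theta_{h+1})$ belongs to $\Theta\cap\mathbb R^{S_h^*}$. It also satisfies $|\langle\hat z_h,u_h\rangle|\le4\tau$ on all stored level-$h$ records.

Following Chen et al. (2022), fix $h$ and a sign, and define
$$\tilde\theta_h=\pm u_h,\qquad \tilde\theta_{h'}=0\ \ (h'>h),\qquad \tilde\theta_{h'}=w_{h'}(\tilde\theta_{h'+1})\ \ (h'<h).$$
This sequence satisfies the zero-reward constraints: at level $h$ by the preceding bound, before $h$ by (2), and after $h$ trivially. Its initial value is $\max_\pi\langle z_h^\pi,\pm u_h\rangle$. Claim 3 with zero reward now gives
$$|\mathcal E_h^\pi(\boldsymbol\theta)|=|\langle z_h^\pi,u_h\rangle|\le2H\alpha\quad\text{for every }\pi.$$
Apply (4) to an optimal policy and to the returned greedy policy. The suboptimality is at most $4H^2\alpha=\varepsilon$. The event (1) does not depend on the revealed reward, so this holds for all linear rewards at once. ∎

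## Appendix B. Proof of Theorem 3

Set $m=\lfloor\log_2(D/(2s))\rfloor$ and $n=sm$. Then
$$s2^{m+1}\le D,\qquad 2^m\ge\max\{2,D/(4s)\}.$$
Divide $\{1,\dots,n\}$ into $s$ consecutive blocks of $m$ positions. The hard MDPs are indexed by $b\in\{0,1\}^n$.

### B.1 A decaying sequence of prices

A *tariff* is a matrix $\lambda\in[0,1]^{s\times n}$ with at most $m+1$ nonzero entries in each row and at most $s+2$ distinct columns. It assigns to each $E\subseteq\{1,\dots,n\}$ the price
$$G(E)=\sum_{i=1}^sG_i(E),\qquad G_i(E)=\max_{k\in E}\lambda_{ik},\qquad G_i(\emptyset)=0.$$
A *piece* is a maximal set of positions with identical columns. The price is monotone in $E$, is at most $s$, and depends only on which pieces $E$ meets.

**Lemma 1.** There are tariffs $G^0,\dots,G^T$, with $T=O(sn^2\log n)$, such that $G^0(E)\ge1/2$ for nonempty $E$, $G^T\le s2^{-n/2}$, and
$$G^t(Y\cup E)\le G^t(Y)+G^{t+1}(E)\qquad\text{for all }t<T,\ Y\ne\emptyset,\text{ and }E.\tag{5}$$

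*Proof.* Every tariff satisfies
$$G(Y\cup E)=G(Y)+G(E)-\sum_i\min\{G_i(Y),G_i(E)\}.\tag{6}$$
We use two kinds of change from $G$ to $G'$.

- **(a)** Any change with $G'\ge G$ pointwise.
- **(b)** Lowering the entries of one column $k$ by a total of at most $\sigma$. This is allowed when, before the change, every entry of column $k$ is at least $\sigma$ and every column has some entry at least $\sigma$.

Changes of type (a) satisfy (5) by (6). For type (b), if $k\notin E$ then $G'(E)=G(E)$, and (6) again suffices. If $k\in E$, then $G'(E)\ge G(E)-\sigma$ and $G_i(E)\ge\sigma$ for all $i$. Since $Y$ is nonempty, $G_i(Y)\ge\sigma$ for some $i$. The sum in (6) is then at least $\sigma$, which proves (5).

Call row $i$ the *home* of the columns in block $i$. A *sweep* begins with all home entries equal to some $\gamma$ and all other entries zero. It processes $k=1,\dots,n$ in order. Before processing $k$, only home entries are nonzero. They equal $\gamma/2$ in the earlier columns and $\gamma$ in the remaining ones. With $L=\lceil s\ln(8sn)\rceil$, perform these changes:

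1. Raise the non-home entries of column $k$ to $\gamma/2$. This has type (a).
2. Lower its home entry to $\gamma/2$. This has type (b), with $\sigma=\gamma/2$.
3. Multiply its non-home entries by $1-1/s$, a total of $L$ times. Each change has type (b), with $\sigma$ their current value. Afterwards they are at most $\gamma/(16sn)$.
4. In a single change, set these non-home entries to zero and multiply the matrix by $1+1/(8n)$. Update $\gamma$ by the same factor.

Step 4 has type (a). If $k\notin E$, nothing is lost. If $k\in E$, zeroing loses at most $\gamma/(16n)$ and leaves a price of at least $\gamma/2$. The rescaling then gains at least $\gamma/(16n)$.

Throughout, each row is supported on its own block and position $k$. The block containing $k$ has at most three distinct columns, and every other block has one.

A sweep multiplies the common home entry by $\frac12(1+1/(8n))^n\le\frac12e^{1/8}<2^{-1/2}$. Start with $\gamma=1/2$ and perform $n$ sweeps. No entry ever exceeds $\frac12e^{1/8}<1$, and $T=n^2(L+3)$. ∎

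### B.2 Family of hard instances

Set
$$H=(m+1)T+1,\qquad\kappa=\frac1{\sqrt{2H}},\qquad\zeta=\frac1{8H},\qquad\omega=\frac{6\varepsilon}{\kappa}.$$
Then $H=O(n^3\log n)=O((s\log D)^4)$. The assumed bound on $\varepsilon$ gives $s\omega\le\zeta/2$. **From now on, all prices in Lemma 1 are multiplied by $\omega$.**

**States.** Levels $0,\dots,H-2$ form $T$ rounds. Level $h=(m+1)t+r$ is step $r\in\{0,\dots,m\}$ of round $t$. An ordinary state is a triple $(c,Z,v)$, where

- $c\in\mathbb R$ is an accumulated cost;
- $Z$ is a union of pieces of $G^t$, which the agent has agreed to pay for;
- $v\in\{0,1,*\}^n$ is a partial guess of $b$.

Let $E_b(v)=\{k:v_k=1-b_k\}$ be the set of wrong positions. The initial state is $(1/2,\emptyset,*^n)$. Levels $1,\dots,H-2$ also have a dead state $\dagger$. Level $H-1$ has two states, $x^+$ and $x^-$.

**Moves.** An ordinary move produces a triple $(c',Z',v')$.

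- *Guessing ($r<m$).* The agent chooses a union of pieces $Z'\supseteq Z$. It obtains $v'$ by filling position $r+1$ of each block, wherever that position is blank. Here $c'=c$, and we write $G'=G^t$.
- *Settling ($r=m$).* Now $v$ has no blanks. The agent chooses a **nonempty** union of pieces $Y\supseteq Z$. Then $c'=c+G^t(Y)$, $Z'=\emptyset$, and $v'$ is $v$ with the positions in $Y$ blanked. We write $G'=G^{t+1}$.

The *cost* of the move under $b$ is
$$q_b=c'+G'(Z'\cup E_b(v'))=\bar q+\sum_{i=1}^sp_{b,i},$$
where
$$\bar q=c'+G'(Z'),\qquad p_{b,i}=G_i'(Z'\cup E_b(v'))-G_i'(Z')\ge0.$$
The term $\bar q$ does not depend on $b$. The *penalty* $p_{b,i}$ depends on $b$ only through its restriction to $W_{h,i}$, the support of row $i$ of $G'$. This set has at most $m+1$ elements and is determined by the level.

For a triple $x=(c,Z,v)$ at a level of round $t$, define
$$F_b(x)=c+G^t(Z\cup E_b(v)),\qquad C_b(x)=\min_{\text{ordinary moves at }x}q_b.$$

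**Lemma 2.** The minimum defining $C_b(x)$ is attained by a move whose penalties all vanish. Moreover, $C_b(x)=F_b(x)$ unless $r=m$, $Z=\emptyset$ and $v=b$. In that case $0\le C_b(x)-F_b(x)\le s\omega$.

*Proof.* Let $\bar E$ be the union of the pieces meeting $Z\cup E_b(v)$, so that $F_b(x)=c+G^t(\bar E)$.

At a guessing step, every move costs at least $F_b(x)$ by monotonicity. Choose $Z'=\bar E$ and fill the blanks according to $b$. This move has no penalties and costs exactly $F_b(x)$.

At a settling step, (5) shows that the move $Y$ costs
$$c+G^t(Y)+G^{t+1}(E_b(v)\setminus Y)\ \ge\ c+G^t(Y\cup E_b(v))\ =\ c+G^t(Y\cup\bar E).$$
The right side is the cost of the legal move $Y\cup\bar E$, which has no penalties. If $\bar E\ne\emptyset$, the move $Y=\bar E$ is therefore optimal and costs $F_b(x)$. Otherwise $Z=\emptyset$, $v=b$, and $F_b(x)=c\le C_b(x)\le c+s\omega$. ∎

**Actions.** We add a *forfeit* move, which has $q_b=\bar q=1$ and no penalties. It is the only move at $\dagger$, and we set $C_b(\dagger)=1$. An action is a move together with an index $j\in\{1,\dots,s\}$. The index affects only the features. There are at most $2^{s+2}2^s+1$ moves, so $K\le s(4^{s+1}+1)$. States with fewer actions repeat some of them.

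**Transitions of $M_b$.** For $h\le H-3$, forfeiting leads to $\dagger$. An ordinary move producing $y=(c',Z',v')$ leads to $(c'\pm\zeta,Z',v')$. The plus sign has probability
$$\frac12-\frac{C_b(y)-F_b(y)}{2\zeta}\in\left[\frac14,\frac12\right],$$
where $y$ is regarded as a triple at level $h+1$. At level $H-2$, an action leads to $x^-$ with probability $q_b$ and to $x^+$ otherwise.

We keep only reachable triples. Both signs always have positive probability, so the state space is finite and independent of $b$. Each transition changes $c$ by at most $3\zeta/2$, and an ordinary move has $c\le\bar q\le q_b\le c+\zeta$. Hence $\bar q,q_b\in[1/4,3/4]$ for all ordinary moves. In particular, the final transition probabilities are valid.

Put $C_b(x^-)=1$ and $C_b(x^+)=0$. Shifting $c$ shifts $C_b$ by the same amount, and an ordinary move has $q_b=F_b(y)$. Therefore
$$\mathbb E[C_b(x_{h+1})\mid x_h=x,a_h=a]=q_b(x,a)\ge C_b(x)\qquad(h\le H-2).\tag{7}$$

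The only nonzero reward is $R_{H-1}(x^+,\cdot)=\kappa$. By (7), minimizing $q_b$ at every state is optimal, and $v_R^*=\kappa(1-C_b(x_0))=\kappa/2$.

### B.3 Constructing the dictionary

For $h\le H-2$, feature $0$ is the constant $\beta_h=\kappa\sqrt{H-1-h}$. For every $i\in\{1,\dots,s\}$ and $u\in\{0,1\}^{W_{h,i}}$, include the feature
$$\psi_{h,(i,u)}\big(x,(\text{move},j)\big)=\kappa\big(\bar q\,\mathbf 1[i=j]+p_{u,i}\big).$$
Here $p_{u,i}$ is the penalty $p_{b,i}$ for any $b$ that restricts to $u$. There are at most $s2^{m+1}\le D$ such features, and unused coordinates are zero.

At the last level, feature $0$ equals $\kappa\mathbf 1[x=x^+]/\sqrt d$ and all others vanish. The reward thus has the known coefficient vector $\eta_{H-1}=\sqrt d\,e_0$.

The dictionary does not depend on $b$. Every feature other than feature $0$ lies in $[0,\kappa]$. Each candidate therefore has squared norm at most $\kappa^2(H-1+s)\le1$.

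### B.4 Verifying Assumption 1

For $M_b$, take $S^*_{H-1}=\{0\}$ and
$$S_h^*=\{0\}\cup\{(i,b|_{W_{h,i}}):1\le i\le s\}\qquad(h\le H-2).$$
In this subsection, write a vector on these coordinates as $\theta=(\theta_0,\theta_1,\dots,\theta_s)$, and let $\mu=\max_{i\ge1}\theta_i$.

For any action, the $s$ selected features other than feature $0$ are nonnegative and sum to $\kappa q_b$, where $C_b(x)\le q_b\le1$. Their contribution to $\langle\psi_h,\theta\rangle$ is thus at most $\kappa\mu q_b$.

Choose $j\ge1$ with $\theta_j=\mu$. The move from Lemma 2 with index $j$ contributes exactly $\kappa\mu C_b(x)$; at $\dagger$, forfeiting plays this role. At every state, forfeiting with index $j$ contributes exactly $\kappa\mu$. It follows that, for $h\le H-2$,
$$V_{h,\theta}(x)=\beta_h\theta_0+\begin{cases}\kappa\mu\,C_b(x),&\mu\le0,\\ \kappa\mu,&\mu>0.\end{cases}\tag{8}$$

Now let $\theta$ be supported on $S^*_{h+1}$. There are three cases.

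**Case (i): $h\le H-3$ and $\mu\le0$.** By (7) and (8), the backup is $\beta_{h+1}\theta_0+\kappa\mu q_b$. It is represented by
$$w_h(\theta)=(\theta_0\beta_{h+1}/\beta_h,\ \mu,\dots,\mu).$$
Since $\beta_{h+1}\le\beta_h$ and $|\mu|\le|\theta_i|$ for all $i\ge1$, the norm does not increase.

**Case (ii): $h\le H-3$ and $\mu>0$.** The backup is constant and is represented by
$$w_h(\theta)=\big((\beta_{h+1}\theta_0+\kappa\mu)/\beta_h,\ 0,\dots,0\big).$$
Since $\beta_h^2=\beta_{h+1}^2+\kappa^2$, Cauchy–Schwarz bounds its norm by $\sqrt{\theta_0^2+\mu^2}\le\|\theta\|_2$.

**Case (iii): $h=H-2$.** The backup is $\theta_0\kappa(1-q_b)/\sqrt d$. Since $\beta_{H-2}=\kappa$, it is represented by $\theta_0(1,-1,\dots,-1)/\sqrt d$, whose norm is $|\theta_0|$.

Thus every $M_b$ satisfies Assumption 1 exactly.

### B.5 Lower bound for learning

**A good policy identifies $b$.** Run a policy for the first $m$ levels. Let $\hat b$ be the word it has filled in, or a failure symbol if it has forfeited. By Lemma 2, all signs drawn before its $m$-th action are fair. Hence the law of $\hat b$ is the same in every $M_b$.

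Let $c$ be the accumulated cost at level $m-1$, frozen at its last value if the policy has forfeited. It is a stopped symmetric random walk, so $\mathbb E[c]=1/2$. A wrong word has price at least $\omega/2$, and a forfeit has cost $1\ge c+\omega/2$. Therefore
$$q_b(x_{m-1},a_{m-1})\ge c+\frac\omega2\,\mathbf 1[\hat b\ne b].$$
Using (7) at the remaining levels,
$$v_R^*-v_R^\pi\ge\frac{\kappa\omega}2\Pr[\hat b\ne b]=3\varepsilon\Pr[\hat b\ne b].$$
An $\varepsilon$-optimal policy for $M_b$ must produce $b$ with probability at least $2/3$. Each policy is consequently $\varepsilon$-optimal for at most one $M_b$.

**Information per query.** Let $M_\circ$ be the reference MDP in which all signs are fair and the final failure probability is $\bar q$. Forfeit transitions are the same in all the MDPs, so fix a query with an ordinary move.

If $h\le H-3$, Lemma 2 shows that the response laws in $M_\circ$ and $M_b$ can differ only when $b=v'$. For that $b$, the sign has bias $\rho\le s\omega/(2\zeta)\le1/4$. The KL divergence is
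$$-\tfrac12\ln(1-4\rho^2)\le4\rho^2\le64H^2s^2\omega^2.$$

If $h=H-2$, then $0\le q_b-\bar q\le s\omega2^{-n/2}$ for every $b$, by Lemma 1. The KL divergence is at most
$$\frac{(q_b-\bar q)^2}{q_b(1-q_b)}\le\frac{16}3s^2\omega^22^{-n}.$$

In both cases, the divergence averaged over $b$ is at most $64H^2s^2\omega^22^{-n}$.

**Conclusion.** Consider an algorithm making at most $n_{\mathrm q}$ queries. Let $\mathbb P_b$ and $\mathbb P_\circ$ be the laws of its transcript and output. By the chain rule,
$$\overline{\mathrm{KL}}:=2^{-n}\sum_b\mathrm{KL}(\mathbb P_\circ\|\mathbb P_b)\le64n_{\mathrm q}H^2s^2\omega^22^{-n}.$$
The events that the output is $\varepsilon$-optimal for $M_b$ are disjoint as $b$ varies. Pinsker's and Jensen's inequalities give
$$\frac23\le2^{-n}+\sqrt{\overline{\mathrm{KL}}/2}.$$
Since $n\ge2$, this forces $\overline{\mathrm{KL}}\ge1/3$. Substituting $\omega^2=72H\varepsilon^2$ yields
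$$n_{\mathrm q}\ge\frac{2^n}{13824\,s^2H^3\varepsilon^2}.$$
Finally, $2^n\ge\max\{2,D/(4s)\}^s$. ∎

## Appendix C. Proof of Theorem 4

**Family of hard instances.** Relabel two shared indices as $0$ and $1$. Choose $i\in S\setminus S'$ and $i'\in S'\setminus S$. Let $\kappa=1/\sqrt{2H}$ and $\beta_h=\kappa\sqrt{H-1-h}$. The actions are $a\in\{-1,1\}$, and the secret is a path $b\in\{-1,1\}^{H-2}$. Features not listed below are zero.

- For $h<H-2$, the state is the action history. Set $\psi_{h,0}=\beta_h$ and $\psi_{h,1}=\kappa a$.
- At $h=H-2$, the state is $\xi=-1$ if the history equals $b$, and $\xi=1$ otherwise. Set $\psi_{h,0}=\kappa$, $\psi_{h,i}=\kappa a$ and $\psi_{h,i'}=\kappa\xi a$.
- At $h=H-1$, the state is $x^+$ or $x^-$. Set $\psi_{h,0}=\kappa\mathbf 1[x=x^+]$.

In $M_b$, the last transition leads to $x^+$ exactly when $\psi_{H-2,i}>0$. In $M_b'$, it does so exactly when $\psi_{H-2,i'}>0$. These two MDPs differ only at $\xi=-1$. All feature vectors have norm at most one.

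**Verifying Assumption 1.** In $M_b$, use $S$ at every level. For $h+1\le H-2$ and $\theta\in\mathbb R^S$, the function $V_{h+1,\theta}$ is the constant $\beta_{h+1}\theta_0+\kappa|\theta_j|$, where $j=1$ or $j=i$ according to the level. Its backup is a multiple of feature $0$. Since $\beta_h^2=\beta_{h+1}^2+\kappa^2$, the coefficient has magnitude at most $\|\theta\|_2$.

At level $H-2$, the backup is $\theta_0(\psi_{H-2,0}+\psi_{H-2,i})/2$, whose coefficient vector has norm $|\theta_0|/\sqrt2$. The same argument applies to $M_b'$ with $S'$ and $i'$.

**Lower bound for exploration.** Define the reward $R^b$ by
$$R^b_h=\psi_{h,0}+b_h\psi_{h,1}\ \ (h<H-2),\qquad R^b_{H-2}=0,\qquad R^b_{H-1}=\psi_{H-1,0}.$$
It takes values in $[0,1]$ and is a linear reward in every MDP of the family.

Under $R^b$, leaving the path $b$ loses at least $2\kappa$ in both $M_b$ and $M_b'$. After following $b$, either action loses $\kappa$ in one of the two MDPs. Thus the two suboptimalities of any policy sum to at least $\kappa>2\varepsilon$, and no policy is $\varepsilon$-optimal in both.

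Consider a reward-free algorithm that uses at most $n_{\mathrm e}$ episodes. Couple its runs in $M_b$ and $M_b'$ with a run in the MDP where $\xi=1$ always. The three runs agree until the algorithm plays the path $b$. By averaging, there is a $b$ for which this happens with probability at most $n_{\mathrm e}2^{-(H-2)}$.

When it does not happen, the algorithm returns the same policy for $R^b$ in $M_b$ and $M_b'$. Its two success probabilities therefore sum to at most $1+n_{\mathrm e}2^{-(H-2)}$. If both are at least $2/3$, then $n_{\mathrm e}\ge2^{H-2}/3$. ∎
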